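# BOUNDARY EFFECTS IN SOBOLEV CLASS REGRESSION AND ASYMPTOTIC EFFICIENCY IN $L_q$

Claude

*Autonomous unpublished manuscript*

On an interval, the asymptotic minimax $L_2$ risk over a Sobolev class is the same with and without boundary conditions. We determine how far this extends to bounded domains of $\mathbb R^d$, $d\ge2$, for the class $W_2^m$ with $m>d/2$, a lattice design, normal errors and $L_q$ loss, $2\le q\le\infty$. Boundary conditions are asymptotically irrelevant on all domains with Hölder boundary of order $\alpha$ if and only if $(d-1)/\alpha+(2+d/m)(1/2-1/q)<d$. For $q\ge2+4m/d$ they change the risk on every Lipschitz domain. In that range we find the exact constant for smooth domains and for domains with corners. It is determined by the tangent cones at the boundary alone.

*AMS subject classifications.* Primary 62G08, 62G20; secondary 41A15, 46E35.

*Key words and phrases.* Asymptotic minimax risk, boundary effects, Pinsker's bound, Hölder domains, Gagliardo–Nirenberg inequality.

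## 1. Introduction and main results

In curve estimation, a rate of convergence is often too coarse to tell what a piece of prior information is worth. When two parameter sets give the same rate, they have to be compared at the level of constants. Pinsker (1980) made this possible for ellipsoids in Gaussian white noise, which include periodic Sobolev classes. Nussbaum (1985) carried the bound over to regression on an interval, and showed by an analysis of spline eigenvalues that the constant is unchanged when the boundary conditions are dropped. Information about the boundary is thus asymptotically worthless there, although the boundary can dominate the error of particular estimators (Rice and Rosenblatt, 1983). Nussbaum's paper closes with the prospect of an extension to bounded domains of $\mathbb R^d$.

The boundary of such a domain is a large set and may be irregular. Indeed, smoothness is measured inside the domain in practice mainly when its shape is complicated (Ramsay, 2002). Cox (1984) obtained $L_2$ rates on regular domains. Allard (2025) obtained Pinsker's constant on arbitrary bounded open sets, in white noise and under Dirichlet conditions. Without such conditions the geometry must enter: Netrusov and Safarov (2005) showed that Weyl's law for the Neumann Laplacian holds on domains of Hölder order $\alpha>(d-1)/d$ and can fail otherwise.

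The loss may matter as well. Under $L_q$ loss the optimal rate changes its form at $q=2+4m/d$ (Nemirovskii, 1985; Donoho, Johnstone, Kerkyacharian and Picard, 1995). Beyond that point, Johnstone (1994) studied exact asymptotics for Besov bodies in sequence space. Sharp results for the uniform norm were given by Korostelev (1993) and Donoho (1994) for Hölder classes, and by Tsybakov (1998) for adaptation over Sobolev classes in one variable. The geometry of a boundary does not appear in these constants. Our aim is to determine for which losses and which boundaries Nussbaum's conclusion persists, and to find the bound that replaces it for large $q$.

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a domain, by which we mean a bounded connected open set. Put $\rho=n^{-1/d}$ and suppose we observe

$$y(x)=f(x)+\xi(x),\qquad x\in X_n=\Omega\cap\rho\mathbb Z^d,$$

with independent $N(0,1)$ errors $\xi(x)$. Fix an integer $m>d/2$ and $P>0$. Let $|D^mf|^2=\sum(\partial_{i_1}\cdots\partial_{i_m}f)^2$, summed over all $m$-tuples of indices, and

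$$\Theta=\{f\in W_2^m(\Omega);\ \|D^mf\|_{2,\Omega}^2\le P\}.$$

Let $\Theta_0$ consist of those $f\in\Theta$ which lie in the closure of $C_c^\infty(\Omega)$, that is, which satisfy zero boundary conditions. For $2\le q\le\infty$ define

$$R_n=\inf_{\hat f}\sup_{f\in\Theta}E_f\|\hat f-f\|_{q,\Omega}^2,$$

with the infimum over all estimators, and define $R_n^0$ likewise with $\Theta_0$.

For $0<\alpha\le1$, call $\Omega$ an *$\alpha$-Hölder domain* if near each boundary point, after a rigid motion, it has the form $\{x_d<\varphi(x')\}$ with $\varphi$ Hölder continuous of order $\alpha$. The case $\alpha=1$ gives the Lipschitz domains. Write $\kappa=1/2-1/q$ and $q^*=2+4m/d$. The decisive condition is

$$\frac{d-1}{\alpha}+\Big(2+\frac dm\Big)\kappa<d.\tag{1.1}$$

For $q=2$ it says $\alpha>(d-1)/d$, and for $\alpha=1$ it says $q<q^*$. Let $v_d$ be the volume of the unit ball, and let

$$\gamma(r,P)=(P(2r+1))^{1/(2r+1)}\big(r/(\pi(r+1))\big)^{2r/(2r+1)}$$

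be Pinsker's constant.

**THEOREM 1.** (i) *If* (1.1) *holds, then $R_n/R_n^0\to1$ on every $\alpha$-Hölder domain. In particular, for $q=2$ and $\alpha>(d-1)/d$,*

$$\lim_n n^{2m/(2m+d)}R_n=\gamma(m/d,P)\big(\pi v_d|\Omega|(2\pi)^{-d}\big)^{2m/(2m+d)}.\tag{1.2}$$

(ii) *If* (1.1) *fails and $q<q^*$, then for every $A$ there is an $\alpha$-Hölder domain with $\liminf_nR_n/R_n^0\ge A$.*

(iii) *If $q\ge q^*$, then $\liminf_nR_n/R_n^0>1$ on every Lipschitz domain.*

In case (iii) the effect can be evaluated exactly. Call $\Omega$ a *domain with corners* if each $z\in\bar\Omega$ has a neighbourhood in which $\Omega=\{\varphi_1>0,\dots,\varphi_r>0\}$, where $0\le r\le d$ and the $\varphi_i$ are $C^1$ functions which vanish at $z$ and have independent gradients there. Examples are $C^1$ domains, cubes, simplices and cylinders. All such domains are Lipschitz. Put

$$k(z)=d-r,\qquad K_z=\{x;\ \nabla\varphi_i(z)\cdot x>0,\ i=1,\dots,r\}.$$

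These are the dimension of the face through $z$ and the tangent cone at $z$.

Let $\theta=d\kappa/m$, so that $0<\theta<1$ for $q>2$. For a cone $K$ of this kind, or a translate of one, let $G(K)<\infty$ be the best constant in the Gagliardo–Nirenberg inequality

$$\|g\|_{q,K}^2\le G(K)\,\|D^mg\|_{2,K}^{2\theta}\,\|g\|_{2,K}^{2(1-\theta)},\tag{1.3}$$

where no boundary conditions are imposed on $g$. Finally let $c_q=1$ for $q<\infty$ and $c_\infty=1/4$.

**THEOREM 2.** *Let $q^*\le q\le\infty$. On every domain with corners,*

$$\lim_n\Big(\frac n{\log n}\Big)^{1-\theta}R_n=c_qP^\theta\sup_{z\in\partial\Omega}\Big(\frac{k(z)}m\Big)^{1-\theta}G(K_z).$$

*On every domain, the corresponding limit for $R_n^0$ is $c_qP^\theta(d/m)^{1-\theta}G(\mathbb R^d)$.*

The two kinds of boundary effect have different causes. A rough boundary contains many thin protrusions, each of which carries a parameter of its own. For $q\ge q^*$, on the other hand, the least favourable function is a single peak of unknown location. A face of lower dimension offers fewer locations, which accounts for the factor $k(z)$. But a peak on the boundary is charged only for the part of it inside $\Omega$, and this advantage always prevails. For example, if $d=m=2$ and $q=\infty$, dropping the boundary conditions on a smooth domain costs a factor $16/3$ in sample size (Remark 2).

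Section 2 proves Theorem 1(i). Section 3 contains the lower bounds. Section 4 constructs an estimator attaining the bound of Theorem 2, and ends with some remarks.

Throughout, $C$ and $c$ are positive constants which do not depend on $n$ or on $f$ and may change from place to place. "Polynomial" means polynomial of degree less than $m$, and $\|\cdot\|$ without subscript is the Euclidean norm on $\mathbb R^{X_n}$. Randomized estimators may be used, since the loss is convex. In particular, for $\Theta_0$ we may extend $f$ by zero and simulate observations outside $\Omega$.

## 2. Splines and rough boundaries

We begin with two facts on polynomial fitting. A *box* is a rectangular parallelepiped in any position. For $B\subset\Omega$ and $z\in\mathbb R^{X_n}$, let $A_Bz$ be the least squares polynomial for $z$ on $X_n\cap B$. Suppose $B'\subset B\subset B''$, where $B',B''$ are boxes whose corresponding edges are parallel and of comparable length, and the edges of $B'$ exceed $C_0\rho$. If $C_0$ is large enough, then

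$$\|A_Bz\|_{\infty,B''}\le C(n|B''|)^{-1/2}\|z1_B\|\le C\max_{X_n\cap B}|z|.\tag{2.1}$$

Indeed, map $B'$ affinely onto the unit cube. Equivalence of norms gives $\|p1_{B'}\|^2\ge cn|B''|\,\|p\|_{\infty,B''}^2$ for polynomials $p$, and $A_B$ is an orthogonal projection. By (2.1), $A_B\xi(x)$ has variance at most $C/(n|B''|)$ for $x\in B''$. The same kind of affine map and Sobolev's embedding give, for any box $B$ of diameter at most $Cs$,

$$\min_p\|f-p\|_{\infty,B}\le Cs^m|B|^{-1/2}\|D^mf\|_{2,B}.\tag{2.2}$$

Put $\varepsilon_n=n^{-m/(2m+d)}$ and $\beta=(d-1)/\alpha$. The first lemma shows that a thin layer at the boundary can be estimated at small cost. Its thresholds vary with the scale, as in Delyon and Juditsky (1996), and also with the depth.

**LEMMA 2.1.** *Let $\Omega$ be an $\alpha$-Hölder domain and assume* (1.1). *For each $\eta>0$ there are a compact set $F\subset\Omega$ and estimators $\hat f$ such that*

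$$\limsup_n\ \varepsilon_n^{-2}\sup_{f\in\Theta}E_f\|\hat f-f\|_{q,\Omega\setminus F}^2\le\eta^2.$$

**PROOF.** Condition (1.1) implies $q<q^*$ and $d-1\le\beta<d$. We shall also use the consequences

$$\frac{m-\kappa}{2m+\beta}>\frac m{2m+d},\qquad \kappa(2m+\beta+1)<m,\qquad \frac\alpha d\big(m-(1+\beta)\kappa\big)>\frac m{2m+d}.\tag{2.3}$$

The first is equivalent to (1.1). For the other two, insert $\kappa<m(d-\beta)/(2m+d)$ and note that $(1+\beta)(d-\beta)=d-\beta e$, where $e=\beta-d+1\in[0,1)$. The second then follows from $d-\beta\le1$. The third reduces to $2m-d\ge e\,(d/(d-1)-\beta)$, whose left side is at least 1 and whose right side is at most 1.

Cover $\partial\Omega$ by finitely many open sets $O$, each relatively compact in a chart where $\Omega=\{x_d<\varphi(x')\}$. For a small dyadic number $t$, let

$$V=\{x\in O;\ 0<\varphi(x')-x_d<t\}.$$

The complement in $\Omega$ of the union of these sets is compact. It therefore suffices to find $\hat f$ with

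$$\big(E_f\|\hat f-f\|_{q,V}^q\big)^{1/q}\le\big(Ct^{1/q-1/q^*}+o(1)\big)\varepsilon_n,\tag{2.4}$$

where $C$ does not depend on $t$.

For $x\in V$ and dyadic $s\le t$, let $T=T(x,s)$ be the least dyadic number not below $\max(s,\varphi(x')-x_d)$. Define

$$w=c_0\min(s,T^{1/\alpha}),\qquad B(x,s)=x+[-w,w]^{d-1}\times[-2s,-s].$$

For $s<t$, both $B(x,s)$ and $B(x,2s)$ lie in

$$B^*(x,s)=x+[-2^{1/\alpha}w,2^{1/\alpha}w]^{d-1}\times[-4s,-s].$$

Points of this box have depth at least $T/2-Cc_0^\alpha T$ below the graph. Hence the box lies in $\Omega$ if $c_0$ and $t$ are small. Put

$$\Delta_sz(x)=A_{B(x,s)}z(x)-A_{B(x,2s)}z(x).$$

Since $w\ge c_0s^{1/\alpha}$, inequality (2.1) applies, with a box $B''$ containing $x$, down to a scale $s_1\asymp\rho^\alpha$. For $s<s_1$ define $\Delta_sf$ by letting the fits on scales below $s_1$ refer to Lebesgue measure. By continuity of $f$ in $\Omega$,

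$$f(x)=A_{B(x,t)}f(x)+\sum_{s<t}\Delta_sf(x).$$

Let $V(s,T)=\{x\in V;\ T(x,s)=T\}$. This set has measure at most $CT$, and on it the boxes $B^*(x,s)$ are translates of one box. From (2.1), (2.2) and Fubini's theorem,

$$\int_{V(s,T)}(\Delta_sf)^2\le Cs^{2m},\qquad|\Delta_sf|\le Cs^{m-(1+\beta)/2}.\tag{2.5}$$

Interpolation gives $\|\Delta_sf\|_{q,V}\le Cs^{m-(1+\beta)\kappa}\log(2/s)$. By the last relation in (2.3), the scales $s<s_1$ contribute $o(\varepsilon_n)$.

For $s\ge s_1$, the variance of $\Delta_s\xi(x)$ is at most $\sigma^2=C/(nsw^{d-1})$. Put

$$\Lambda=\max(1,T\sigma^2s^{-2m}),\qquad\lambda=4(\log\Lambda)^{1/2},$$

$$\hat f(x)=A_{B(x,t)}y(x)+\sum_{s_1\le s<t}\Delta_sy(x)\,1\{|\Delta_sy(x)|>\lambda\sigma\}.$$

The noise in the first term is $O(n^{-1/2})$ for fixed $t$. The error of the term of scale $s$ is at most

$$2\min(|\Delta_sf|,\lambda\sigma)+3\sigma|\zeta|\,1\{|\zeta|>\lambda/2\}$$

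with $\zeta$ standard normal. By (2.5), the integral of its $q$th moment over $V(s,T)$ is at most $CT\sigma^q\Lambda^{-1}(1+\log\Lambda)^{q/2-1}$. Thus, for a fixed $\tau<1$ close to 1, it remains to sum

$$r=T^{1/q}\sigma\Lambda^{-\tau/q}$$

over dyadic $s_1\le s\le T\le t$. The quantity $r$ increases with $\sigma$, and $\sigma\le C\max(\sigma_1,\sigma_2)$, where $\sigma_1^2=1/(ns^d)$ and $\sigma_2^2=1/(nsT^\beta)$. We may therefore treat these two values separately.

Take $\sigma=\sigma_1$ and fix $T$. At $s^{2m+d}=T/n$ we have $r=T^{1/q-1/q^*}\varepsilon_n$. On both sides of this scale $r$ decreases geometrically, provided $\tau q^*>q$. The sum over $s$ and $T$ is at most $Ct^{1/q-1/q^*}\varepsilon_n$.

Take $\sigma=\sigma_2$. We have

$$r^q=\min\big(T\sigma^q,\ (T\sigma^q)^{1-\tau}(s^{2m}\sigma^{q-2})^\tau\big),$$

which is nonincreasing in $T$ because $q\beta\ge2$. Its value at $T=s$ gives

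$$r\le n^{-1/2}s^{-\kappa-\beta/2}\min(1,ns^{2m+\beta})^{\tau/q}.$$

By the second relation in (2.3), for $\tau$ close to 1 the right side is largest at $ns^{2m+\beta}=1$. There it equals $n^{-(m-\kappa)/(2m+\beta)}$. There are $O(\log^2n)$ terms, so the first relation in (2.3) shows that their sum is $o(\varepsilon_n)$. This proves (2.4). □

**LEMMA 2.2.** *Let $\Omega$ be any domain. For $q=2$, relation* (1.2) *holds with $R_n^0$ in place of $R_n$. For $2\le q<q^*$ we have $c\varepsilon_n^2\le R_n^0\le C\varepsilon_n^2$ for large $n$, where $C$ depends on $\Omega$ only through a bound on its diameter.*

**PROOF.** We use Pinsker's theorem in the following form. Let $r>0$ and $k=n^{1/(2r+1)}$. Suppose the $a_{jn}$ are nondecreasing in $j$ and satisfy $a_{jn}=(1+o(1))\delta_j(\pi j)^{2r}$ uniformly in $j\le k\log k$, where $\delta_j\to1$. Then the quadratic minimax risk over $\{\sum a_{jn}\vartheta_j^2\le P\}$, in white noise of level $n^{-1/2}$, is asymptotic to $\gamma(r,P)k^{-2r}$. See Nussbaum (1985), Theorems 2.1 and 2.2, whose proofs do not need $r$ to be an integer.

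Let $I_n$ be interpolation on $\rho\mathbb Z^d$ by the cardinal sine series. It is an isometry from $\mathbb R^{X_n}$, with norm $n^{-1/2}\|\cdot\|$, into $L_2(\mathbb R^d)$. Since $2m>d$, Poisson summation and the Cauchy–Schwarz inequality give

$$\|I_nf-f\|_2\le C\rho^m\|D^mf\|_2,\qquad f\in\Theta_0.$$

As $\rho^m=o(\varepsilon_n)$, we may estimate $I_nf$ instead of $f$. This function is observed in white noise of level $n^{-1/2}$ and ranges over the ellipsoid $I_n\Theta_0$.

By Weyl's law for the Dirichlet problem for $(-\Delta)^m$, valid on any bounded open set (Rozenblum, 1972), the $j$th semiaxis of $\Theta_0$ is asymptotic to $P^{1/2}(2\pi)^{-m}(v_d|\Omega|/j)^{m/d}$. Semiaxes are singular values, so those of $I_n\Theta_0$ differ from these by $O(n^{-m/d})$. This is negligible for $j=o(n)$. Pinsker's theorem with $r=m/d$ now gives (1.2) for $R_n^0$.

The lower bound for $q>2$ follows from Hölder's inequality. For the upper bound, extend the model to $\mathbb R^d$, cover $\Omega$ by unit cubes, and apply (2.4) to each of them with constant $\varphi$ and $\alpha=t=1$. □

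The remaining step compares the two risks without evaluating either. As in Nussbaum (1985), the tool is the minimum norm property of the interpolating spline.

**PROOF OF THEOREM 1(i).** Clearly $R_n\ge R_n^0$. Fix $\eta>0$ and take $F$ from Lemma 2.1. Choose a smooth domain $\Omega'\supset F$ with closure in $\Omega$, and $\chi\in C_c^\infty(\Omega')$ with $0\le\chi\le1$ and $\chi=1$ on $F$.

Let $z_1,z_2,\dots$ be distinct and dense in $\Omega'$. For large $N$ and $v\in\mathbb R^N$, let $S(v)$ minimize $\|D^mg\|_{2,\Omega'}$ subject to $g(z_i)=v_i$, $i\le N$. The map $S$ is linear. With $v=(f(z_i))$, orthogonality gives

$$\|D^m(f-S(v))\|_{2,\Omega'}^2\le P.$$

The functions $f-S(v)$ vanish on a fixed set which determines polynomials, so they are bounded in $W_2^m(\Omega')$. This space embeds compactly in $W_2^{m-1}(\Omega')$ and in $C(\bar\Omega')$, and any limit as $N\to\infty$ vanishes on a dense set. Hence $f-S(v)\to0$ in $W_2^{m-1}(\Omega')$, uniformly over $\Theta$. By Leibniz's rule we can fix $N$ such that

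$$\|D^m(\chi(f-S(v)))\|_2\le(1+\eta)P^{1/2},\qquad f\in\Theta.$$

Put $a=1+2\eta$ and $b=(a^2-1)^{1/2}$, and let $\xi',\xi''$ be independent copies of $\xi$. The vectors $y'=y+\xi'/b$ and $y''=y-b\xi'$ are independent. Estimate $v$ by $\hat v$, using polynomial fits to $y'$ on small fixed cubes about the $z_i$. By (2.1) and (2.2), the bias can be made as small as we please and the variance is $O(1/n)$. Consequently

$$g=\chi(f-S(\hat v))$$

belongs to $a\Theta_0$ except with probability $O(e^{-cn})$, and $E\|g\|_\infty^4\le C$.

Conditionally on $y'$, the data

$$\tilde y=\chi\,(y''-S(\hat v))+a(1-\chi^2)^{1/2}\xi''$$

are the values of $g$ plus independent $N(0,a^2)$ errors. Let $f^*$ be asymptotically minimax for $\Theta_0$. Since $\Theta_0$ is uniformly bounded, we may truncate $f^*$ so that it is bounded. Then

$$E\|af^*(\tilde y/a)-g\|_{q,\Omega}^2\le a^2R_n^0(1+o(1))+O(e^{-cn}).$$

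Estimate $f$ by $S(\hat v)+af^*(\tilde y/a)$ on $F$, and by Lemma 2.1 elsewhere. This gives

$$R_n^{1/2}\le(a+o(1))(R_n^0)^{1/2}+(\eta+o(1))\varepsilon_n.$$

Apply Lemma 2.2 and let $\eta\to0$. □

## 3. Lower risk bounds

We first treat rough boundaries. The domain below is a lacunary one, of the kind used by Netrusov and Safarov (2005).

**PROOF OF THEOREM 1(ii).** Increasing $\alpha$ shrinks the class of domains, so we may assume equality in (1.1). Then $1/2\le\alpha<1$.

Let $\varphi_0:\mathbb R^{d-1}\to[0,1]$ be Lipschitz and $\mathbb Z^{d-1}$-periodic, equal to 0 on the boundary of the unit cell and to 1 on $[1/4,3/4]^{d-1}$. For an integer $b$ and a number $L\ge1$, put $w_j=b^{-j}$ and

$$\varphi(x')=L\sum_{j\ge j_0}w_j^\alpha\varphi_0(x'/w_j),\qquad x'\in[0,1]^{d-1},$$

with $\varphi=0$ elsewhere. Choose $j_0$ so that $\varphi\le1$. The function $\varphi$ is Hölder of order $\alpha$, since $\sum_jw_j^\alpha\min(1,t/w_j)\le Ct^\alpha$. Take a fixed smooth convex domain in $\{x_d<0\}$ whose boundary contains $[-1,2]^{d-1}\times\{0\}$, and add to it the set $\{0\le x_d<\varphi(x')\}$. The result is an $\alpha$-Hölder domain $\Omega$. By Lemma 2.2, $R_n^0\le C\varepsilon_n^2$. Here and below the constants do not depend on $L$.

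Fix $j$, and write $w=w_j$ and $\ell=Lw^\alpha$. Divide $[0,1]^{d-1}$ into cells $I$ of side $w$. On such a cell the terms of index below $j$ oscillate by at most $C\ell\sum_{i\ge1}b^{-i(1-\alpha)}$. Those of index above $j$ sum to at most $\ell\sum_{i\ge1}b^{-i\alpha}$. For a large fixed $b$ there are thus constants $a_I\ge0$ with

$$|\varphi(x')-a_I-\ell\varphi_0(x'/w)|\le\ell/8,\qquad x'\in I.$$

Let $\chi$ be a smooth function on $\mathbb R$, equal to 0 below $1/4$ and to 1 above $1/2$. Define on $\Omega$

$$f_I(x)=c_1\ell^{m-1/2}\chi((x_d-a_I)/\ell)\,1\{x'\in I\}.$$

Above the boundary of $I$ the domain reaches at most the height $a_I+\ell/8$, so $f_I$ is smooth in $\Omega$. The supports of the $f_I$ are disjoint, and their union $U$ has measure at most $2\ell$. For small $c_1$ all sums $\sum\pm f_I$ belong to $\Theta$. Moreover $\sum\|f_I\|_2^2\ge c\ell^{2m}$, and for $w\ge\rho$,

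$$\sum_{x\in X_n}f_I(x)^2\le Cn\ell^{2m}w^{d-1}=Cn\ell^{2m+\beta}L^{-\beta}.$$

Choose $j$ with $\ell\asymp(L^\beta/n)^{1/(2m+\beta)}$, so that the last expression is bounded. The requirement $w\ge\rho$ holds for large $n$ because $\alpha(2m+\beta)>d$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) shows that the minimax squared $L_2(U)$ risk over the sums $\sum\pm f_I$ is at least $c\ell^{2m}$. By Hölder's inequality and equality in (1.1),

$$R_n\ge c\ell^{2(m-\kappa)}\ge cL^{2m\beta/(2m+d)}\varepsilon_n^2.$$

Now take $L$ large. □

For the rest of the paper let $q\ge q^*$, which is equivalent to $q\theta\ge2$. Put

$$\delta=(\log n/n)^{1/2},\qquad h=\delta^{1/m},\qquad\psi=\delta h^{-d\kappa}=\delta^{1-\theta}.$$

Note that $h/\rho$ grows at least like a power of $n$. Let $B_r$ be the ball of radius $r$ about the origin.

Let $K$ be a cone as in Section 1 and $k>0$. Say that $(K,k)$ *occurs* in $\Omega$ if the following holds for all $r,\eta>0$, with some $c>0$ and for all small $h$. There are at least $ch^{-k}$ points $x$, more than $2rh$ apart, such that $(\Omega-x)/h$ and $K$ coincide in $B_r$ outside the $\eta$-neighbourhood of $\partial K$. We need three instances.

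(a) The pair $(\mathbb R^d,d)$ occurs in every domain.

(b) In a domain with corners, $(K_z,k(z))$ occurs if $k(z)>0$. Take the points near $z$ on the face through $z$.

(c) In a Lipschitz domain, $(K,d-1)$ occurs for some half-space $K$. Indeed, by the theorems of Rademacher and Egorov, the function $\varphi$ of a chart is uniformly differentiable on a set $E$ of positive measure. Let $v$ lie in the essential range of $\nabla\varphi$ on $E$, and put $K=\{x_d<v\cdot x'\}$. The subset of $E$ where $\nabla\varphi$ is close to $v$ has positive measure, and so contains enough separated points.

**LEMMA 3.1.** *If $(K,k)$ occurs in $\Omega$, then*

$$\liminf_n\psi^{-2}R_n\ge c_qP^\theta(k/m)^{1-\theta}G(K).$$

*For $(K,k)=(\mathbb R^d,d)$ the same bound holds for $R_n^0$.*

**PROOF.** By density, multiplication and dilation we can find $g\in C_c^\infty(\mathbb R^d)$ with $\|D^mg\|_{2,K}^2<P$ and $\|g\|_{2,K}^2<k/m$, and with $\|g\|_{q,K}^2$ arbitrarily close to $P^\theta(k/m)^{1-\theta}G(K)$. Let $B_r$ contain its support. Take $N\asymp h^{-k}$ points $x_i$ from the definition, with $\eta$ small, and put

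$$f_i=\delta h^{-d/2}g((\cdot-x_i)/h).$$

These functions have disjoint supports and lie in $\Theta$. In case (a) they lie in $\Theta_0$. If $a=\min_i\|f_i\|_{q,\Omega}$, then $a/\psi$ is arbitrarily close to $\|g\|_{q,K}$. Since $\log N\sim(k/2m)\log n$, Riemann sums give, for some $\tau>0$,

$$\sum_{x\in X_n}f_i(x)^2\le2(1-2\tau)\log N.$$

Let $\Pr_i$ be the law of the data under $f_i$, let $\Pr_0$ be the law under $f=0$, and let $L_i=d\Pr_i/d\Pr_0$. Under $\Pr_i$, the variable $\log L_i$ is normal with mean at most $(1-2\tau)\log N$ and variance at most $2\log N$. Hence

$$\max_i{\Pr}_i(L_i>N^{1-\tau})\to0.\tag{3.1}$$

Let $q<\infty$. Fix $\eta'\in(0,1)$ and consider the events $F_i=\{\|\hat f-f_i\|_q<(1-\eta')a\}$. On $F_i$ the $L_q$ norm of $\hat f$ is at most $Ca$, while its norm on the support of $f_i$ is at least $\eta'a$. So only a bounded number of the $F_i$ can occur together. By (3.1),

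$$N^{-1}\sum_i{\Pr}_i(F_i)\le N^{-\tau}\sum_i{\Pr}_0(F_i)+o(1)\to0.$$

Thus $R_n\ge(1-\eta')^2a^2(1-o(1))$.

Let $q=\infty$. Under $\Pr_0$ the variables $L_i1\{L_i\le N^{1-\tau}\}$ are independent, with means tending to 1 and variances at most $N^{1-\tau}$. Hence the total variation distance between $\Pr_0$ and $N^{-1}\sum\Pr_i$ tends to zero. With $t=\|\hat f\|_\infty$, the loss is $t^2$ at $f=0$ and at least $(a-t)_+^2$ at each $f_i$. As $t^2+(a-t)_+^2\ge a^2/2$, we get $R_n\ge a^2(1-o(1))/4$. □

The next lemma says that a flat piece of boundary is always harder than the interior. Write $\mathbb R_+^d$ for a half-space, and note that $G$ is invariant under rigid motions.

**LEMMA 3.2.** *For $q\ge q^*$ we have $(d-1)^{1-\theta}G(\mathbb R_+^d)>d^{1-\theta}G(\mathbb R^d)$.*

**PROOF.** Optimization over dilations gives

$$J(K):=\sup_g\frac{\|g\|_{q,K}^2}{\|D^mg\|_{2,K}^2+\|g\|_{2,K}^2}=\theta^\theta(1-\theta)^{1-\theta}G(K).\tag{3.2}$$

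Given $g$ on $\mathbb R^d$, take a hyperplane which bisects $\int|g|^q$. For $q=\infty$ take one through a maximum of $|g|$. One of the two sides carries at most half of the denominator in (3.2). Hence

$$G(\mathbb R_+^d)\ge2^{2\kappa}G(\mathbb R^d).\tag{3.3}$$

Now $q\ge q^*$ means $2\kappa\ge1-\theta$, and $d/(d-1)\le2$. This proves the lemma unless $d=2$ and $q=q^*=2m+2$. In that case we show that (3.3) is strict.

The supremum $J(\mathbb R^2)$ is attained (Lions, 1984; Bellazzini, Frank and Visciglia, 2014). Since $q$ is an even integer, Plancherel's theorem applied to $g^{q/2}$ shows that replacing the Fourier transform $\mathcal Fg$ by its modulus does not decrease $\|g\|_q$. So there is a real maximizer $g$ with $\mathcal Fg\ge0$ and $g(-x)=g(x)$. By its Euler equation $(-\Delta)^mg+g=cg^{q-1}$, it belongs to $W_2^l(\mathbb R^2)$ for every $l$.

The half-plane $\{x_2>0\}$ carries half of each integral in (3.2). If equality held in (3.3), the restriction of $g$ would be a maximizer there and would satisfy the natural boundary conditions. Since $m\ge2$, one of these is obtained by varying the first normal derivative. Integration by parts gives it as

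$$\sum_{i=2}^m\binom mi\partial_1^{2(m-i)}\partial_2^{2i-2}g=0\qquad\text{on }\{x_2=0\}.$$

At the origin this says that the integral of $\mathcal Fg$ against an almost everywhere positive function vanishes. That is impossible. □

## 4. Minimax smoothing near faces and edges

Let $\Omega$ be a domain with corners. We estimate $f\in\Theta$ on a set $U$, which is either $\Omega$ or an open set with $\bar U\subset\Omega$. Put

$$\Gamma=\sup_{z\in\bar U}(k(z)/m)^{1-\theta}G(K_z).$$

**THEOREM 4.1.** *For $q\ge q^*$ there are estimators $\hat f$ with*

$$\limsup_n\psi^{-2}\sup_{f\in\Theta}E_f\|\hat f-f\|_{q,U}^2\le c_qP^\theta\Gamma.$$

The estimator refines a piecewise polynomial fit wherever a lack of fit test rejects. It uses overlapping blocks, as in Cai and Silverman (2001), and critical values depending on the scale, as in Dümbgen and Spokoiny (2001). Here the critical values also depend on the dimension of the nearby faces. Put

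$$u=(\log n)^{1/4},\qquad M=[\log\log\log n].$$

For every $C$, the number $C^M$ grows more slowly than any positive power of $\log n$.

Let $\mathscr Q$ be the family of half-open dyadic cubes $Q$ which meet $\Omega$ and have side $s_Q\in[h/\log n,1/2]$. Write $Q^+$ for the parent of $Q$, $rQ$ for its concentric dilate, and $A_Q$ for $A_{3Q\cap\Omega}$. As $\Omega$ is Lipschitz, $3Q\cap\Omega$ contains a cube of side $cs_Q$, so (2.1) applies. Define

$$\Delta_Qz=(A_Qz-A_{Q^+}z)1_{Q\cap\Omega}.$$

This depends only on the values of $z$ in $7Q$, and vanishes for polynomials.

Divide the window $W_Q=(2^{M+3}+1)Q$ into dyadic cubes of side $2^{-M}s_Q$. Let $\Pi_Q'$ be the orthogonal projection in $\mathbb R^{X_n}$ onto the vectors which vanish off $W_Q$ and are polynomial on each small cube. Let $\Pi_Q$ project onto those among them which are orthogonal to all polynomials. Its rank is at most $C^M$.

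Both $3Q$ and $3Q^+$ are unions of small cubes, and $\Pi_Q'z-\Pi_Qz$ is a polynomial on $W_Q$. Therefore $\Delta_Q=\Delta_Q\Pi_Q$, and (2.1) gives

$$|\Delta_Qz|\le C(ns_Q^d)^{-1/2}\|\Pi_Qz\|.\tag{4.1}$$

Define

$$k_Q=\min\{k(z);\ z\in\bar\Omega\cap W_Q\},\qquad t_Q=(2k_Q\log(1/s_Q))^{1/2}+2u.$$

Call $Q\in\mathscr Q$ *detected* if $\|\Pi_Qy\|>t_Q$. Regard the dyadic cubes of $\mathbb R^d$ as a graph, in which a cube is adjacent to its parent, to its children, and to the cubes of its own size which touch it. Let $v_Q=\min(1,d_Q/M)$, where $d_Q$ is the graph distance from $Q$ to the set of detected cubes. The estimator is

$$\hat f=\sum_{s_Q=1}(A_Qy)1_{Q\cap\Omega}+\sum_{Q\in\mathscr Q}(1-v_Q)\Delta_Qy.\tag{4.2}$$

For $q=\infty$ it will be modified at the end.

Apply Stein's (1970) extension theorem to $f$ minus a suitable polynomial. This extends $f$ to $\mathbb R^d$ so that the measure $\mu(dx)=|D^mf|^2dx$ satisfies $\mu(\mathbb R^d)\le C$ and $\mu(\Omega)\le P$. Define

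$$\omega_Q=(h/s_Q)^{2m},\qquad b_Q=\delta^{-1}s_Q^{d/2}\|\Delta_Qf\|_\infty,\qquad e_Q=\omega_Q^{-1}\max_{\nu\in\mathbb Z^d}\frac{\mu(Q+s_Q\nu)}{(1+|\nu|)^{d+1}}.$$

Thus $b_Q$ is the normalized size of a coefficient and $e_Q$ is a normalized local energy. Both $\omega_Q$ and $e_Q$ change by bounded factors between adjacent cubes. From (2.1), (2.2) and $\delta=h^m$ we get

$$b_Q^2\le C\mu(7Q)/\omega_Q\le Ce_Q,\qquad\|\Pi_Qf\|^2\le C^Me_Q\log n.\tag{4.3}$$

For $\mathscr F\subset\mathscr Q$ put

$$\omega(\mathscr F)=\sum_{Q\in\mathscr F}\omega_Q,\qquad\Phi(\mathscr F)=\delta\sum_{Q\in\mathscr F}s_Q^{-d/2}1_Q.$$

The first part of the next lemma is a counting argument in the manner of Birman and Solomjak (1967).

**LEMMA 4.1.** *For all $t>0$ and $\mathscr F\subset\mathscr Q$,*

$$\omega(\{Q\in\mathscr Q;\ e_Q\ge t\})\le C/t,\qquad\|\Phi(\mathscr F)\|_q\le C\psi\,\omega(\mathscr F)^{\theta/2}.$$

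**PROOF.** The dyadic cubes with $\mu(Q)\ge t\omega_Q$ have sides bounded below, so each contains a minimal one. The minimal ones are disjoint and have total weight at most $C/t$. The weights of the ancestors of a cube decrease geometrically, so the whole family has weight at most $C/t$. Apply this with $t(1+|\nu|)^{d+1}$ in place of $t$, and sum over $\nu$.

At each point, $\Phi(\mathscr F)$ is at most $C$ times its largest term. Its $L_q$ norm is therefore at most $C$ times the $l_q$ norm of the numbers $\delta s_Q^{-d\kappa}=\psi\omega_Q^{\theta/2}$. Now use $q\theta/2\ge1$. □

We next remove the noise and all cubes of minor importance. For $\tau\in(0,1)$, call a family $\mathscr S\subset\mathscr Q$ *$\tau$-regular* if each of its members satisfies

$$s_Q\le1/\log n,\qquad b_Q>\tau,\qquad e_Q\le1/\tau,\qquad\|\Pi_Qf\|\le t_Q+u.\tag{4.4}$$

For such a family put

$$Z=\sum_{Q\in\mathscr Q\setminus\mathscr S}v_Q|\Delta_Qf|,\qquad H=\Big(\Big|\sum_{Q\in\mathscr Q}v_Q\Delta_Qf\Big|-Z\Big)_+.$$

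Note that $H\le\sum_{Q\in\mathscr S}|\Delta_Qf|$.

**LEMMA 4.2.** *For each $\tau$ there is a random $\tau$-regular family such that $|\hat f-f|\le H+Z'$, where*

$$\limsup_n\psi^{-2}\sup_{f\in\Theta}E_f\|Z'\|_{q,\Omega}^2\le C(\tau^{\theta/2}+\tau^{1-\theta})^2$$

*with $C$ independent of $\tau$.*

**PROOF.** By telescoping, $\hat f-f$ is the sum of four terms: the noise at scale 1, the bias of the fit at the finest scale,

$$\sum_Q(1-v_Q)\Delta_Q\xi,\qquad\text{and}\qquad-\sum_Qv_Q\Delta_Qf.$$

The first is $O(n^{-1/2})$ in mean square norm. By (2.1) and (2.2), the second has norm at most $C(h/\log n)^{m-d\kappa}=o(\psi)$.

Let $\mathscr A=\{Q\in\mathscr Q;\ e_Q\ge C_1^{-M}u^{-2}\}$. By (4.3), for large $C_1$ this nonrandom family contains every cube of $\mathscr Q$ within distance $M$ of a cube with $\|\Pi_Qf\|>u$. Lemma 4.1 gives

$$\omega(\mathscr A)\le C^Mu^2.\tag{4.5}$$

Let $\mathscr B$ consist of the $Q\in\mathscr A$ with $\|\Pi_Q\xi\|>u$, together with the $Q\in\mathscr Q$ within distance $M$ of some $Q'\in\mathscr Q$ with $\|\Pi_{Q'}\xi\|>t_{Q'}-u$. Then $v_Q<1$ implies $Q\in\mathscr A\cup\mathscr B$.

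For large $n$, Gaussian concentration gives $\Pr(\|\Pi_Q\xi\|>u/2+x)\le e^{-x^2/2}$. The two events defining $\mathscr B$ thus have probabilities at most $e^{-u^2/8}$ and $s_{Q'}^{k_{Q'}}e^{-u^2/8}$.

The set $\{z;\ k(z)\le k\}$ lies in finitely many compact pieces of $C^1$ manifolds of dimension at most $k$. Hence at most $C^Ms^{-k}$ cubes of side $s$ have $k_Q=k$. There are $O(\log n)$ scales, and $\omega_Q\le(\log n)^{2m}$ on $\mathscr Q$. It follows that

$$E\omega(\mathscr B)\le(\log n)^Ce^{-u^2/8}\to0.$$

By Lemma 4.1 and Jensen's inequality, $E\|\Phi(\mathscr B)\|_q^2=o(\psi^2)$.

Outside an event of probability $O(n^{-10})$, we have $\|\Pi_Q\xi\|\le C(\log n)^{1/2}$ for all $Q\in\mathscr Q$. On the exceptional event take $\mathscr S$ empty and $Z'=|\hat f-f|$. Its contribution is negligible, since always $|\hat f-f|\le C(1+\max|\xi|)\log n$. From now on we work outside that event.

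By (4.1), the third term is at most $Cu^{-1}\Phi(\mathscr A)+C\Phi(\mathscr B)$ in modulus, and

$$u^{-1}\|\Phi(\mathscr A)\|_q\le C^Mu^{\theta-1}\psi=o(\psi).$$

The fourth term is at most $H+Z$ in modulus. If $v_Q>0$, then $Q$ is not detected, and (4.1) gives $b_Q\le C$. Let $\mathscr S$ consist of the $Q\notin\mathscr B$ with $v_Q>0$ which satisfy the first three conditions in (4.4). By (4.3) these cubes belong to $\mathscr A$ for large $n$. Hence $\|\Pi_Q\xi\|\le u$, and the fourth condition holds too.

It remains to bound $\|Z\|_q$. The cubes of $\mathscr B$ contribute at most $C\|\Phi(\mathscr B)\|_q$. Those with $s_Q>1/\log n$ contribute $O(\delta(\log n)^{d/2})=o(\psi)$. By Lemma 4.1, those with $e_Q>1/\tau$ contribute at most $C\psi\tau^{\theta/2}$. Finally, group the cubes with $b_Q\le\tau$ according to $t\le e_Q<2t$, with $t$ dyadic. By (4.3) and Lemma 4.1 they contribute at most

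$$C\psi\sum_t\min(\tau,t^{1/2})t^{-\theta/2}\le C\psi\tau^{1-\theta}.\qquad\square$$

Interpolation inequalities have long been used to obtain rates (Nemirovskii, 1985; Grasmair, Li and Munk, 2018). The following deterministic lemma localizes (1.3) without loss in the constant. Its proof is a compactness argument in the spirit of Lions (1984).

**LEMMA 4.3.** *Fix $\tau$ and $\Gamma'>\Gamma$. For all large $n$, uniformly in $f$, in the data and in the $\tau$-regular family $\mathscr S$, each $Q\in\mathscr S$ meeting $U$ lies in a ball $B$ such that*

$$\|H\|_{q,3B\cap\Omega}^2\le\Gamma'\psi^2\mu(B\cap\Omega)^\theta.\tag{4.6}$$

**PROOF.** Otherwise there is a sequence of counterexamples $Q=Q_n$ with $n\to\infty$. We pass to subsequences freely. Let $s=s_Q$, choose $x_n\in Q\cap U$, and put

$$\Omega_n=(\Omega-x_n)/s,\qquad F^\sharp(x)=\delta^{-1}s^{d/2}F(x_n+sx)$$

for any function $F$. For $B=x_n+sB_r$, relation (4.6) is equivalent to

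$$\|H^\sharp\|_{q,B_{3r}\cap\Omega_n}^2\le\Gamma'\|D^mf^\sharp\|_{2,B_r\cap\Omega_n}^{2\theta}.\tag{4.7}$$

We shall prove (4.7) for some fixed large $r$ and all large $n$ in a subsequence. By (4.3) and (4.4), $\omega_Q$ is bounded, so $ch\le s\le1/\log n$.

*The limit of the domains.* Let $x_n\to z$, and let the $\varphi_i$ describe $\Omega$ near $z$. We may assume $\varphi_i(x_n)/s\to a_i\in[0,\infty]$. Put $\mathscr I=\{i;\ a_i<\infty\}$, $k=d-|\mathscr I|$ and

$$K=\{x;\ a_i+\nabla\varphi_i(z)\cdot x>0,\ i\in\mathscr I\}.$$

Compact subsets of $K$ eventually lie in $\Omega_n$, and compact sets disjoint from $\bar K$ are eventually disjoint from $\Omega_n$.

Use the $\varphi_i$ as part of a coordinate system, and obtain $z_n$ from $x_n$ by setting the coordinates with $i\in\mathscr I$ to zero. Then $z_n\in\bar U$, $|z_n-x_n|=O(s)$ and $k(z_n)=k$. Hence $k_Q\le k$ for large $n$. The cones $K_{z_n}$ are images of a translate of $K$ under linear maps tending to the identity. Therefore $G(K_{z_n})\to G(K)$, and

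$$(k/m)^{1-\theta}G(K)\le\Gamma.\tag{4.8}$$

*The limit of the functions.* Let $p_n$ be the polynomial $\Pi_Q'f-\Pi_Qf$ on $W_Q$, and put $g_n=(f-p_n)^\sharp$. For a set $D$, write $|F|_{n,D}^2=(\rho/s)^d\sum F(x)^2$, summed over the rescaled design points in $D$.

Since $e_Q\le1/\tau$, the sequence $D^mg_n$ is bounded in $L_2$ on each ball. Thus $g_n=g_n'+p_n'$, where the $p_n'$ are polynomials and the $g_n'$ converge locally uniformly and locally weakly in $W_2^m$. The projection $\Pi_Q'$ reproduces polynomials on each small cube, and the rescaled side of these cubes is $2^{-M}\to0$. Equicontinuity of the $g_n'$ therefore gives $|(\Pi_Q'f-f)^\sharp|_{n,B_r}\to0$. Moreover

$$|(\Pi_Qf)^\sharp|_{n,B_r}^2\le\|\Pi_Qf\|^2/\log n\le(t_Q+u)^2/\log n.$$

As $k_Q\le k$ and $s\ge ch$, we obtain for every $r$

$$\limsup_n|g_n|_{n,B_r}^2\le k/m.\tag{4.9}$$

Applied on a ball inside $K$, this shows that the $p_n'$ are bounded. So we may assume that $g_n\to g$, locally uniformly and locally weakly in $W_2^m$. Riemann sums and lower semicontinuity yield

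$$\|g\|_{2,K}^2\le k/m,\qquad\|D^mg\|_{2,B_r\cap K}\le\liminf_n\|D^mf^\sharp\|_{2,B_r\cap\Omega_n}.\tag{4.10}$$

*The other cubes of $\mathscr S$.* We identify cubes with their rescaled images. Suppose $Q'\in\mathscr S$ and $7Q'$ meets $B_r$. If $s_{Q'}\le s$, then (4.3) and (4.4) give

$$c\tau^2\omega_{Q'}\le\mu(7Q')\le C(r)\,\omega_Q/\tau.$$

If $s_{Q'}>s$, the same holds with $Q$ and $Q'$ interchanged. Hence $s_{Q'}/s$ is bounded above and below in terms of $r$ and $\tau$.

By (2.1) we also have

$$\tau<b_{Q'}\le C_2|g_n|_{n,7Q'},$$

with $C_2$ independent of $r$. For $Q'=Q$ this shows that $g\ne0$ on $K$. Choose $r_0$ with $C_2\|g\|_{2,K\setminus B_{r_0}}<\tau$. For each fixed $r$ and large $n$, every $Q'\in\mathscr S$ meeting $B_{3r}$ must then have $7Q'$ meeting $B_{r_0}$. By the preceding paragraph such cubes lie in a ball $B_{r_1}$, where $r_1$ does not depend on $r$. Consequently $H^\sharp$ eventually vanishes on $B_{3r}\setminus B_{r_1}$.

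*The limit of the error.* Fix $r$ and a large integer $l$. For $x\in B_{3r}\cap\Omega_n$ and $-l\le i\le l$, let $Q_i$ be the dyadic cube containing $x$ which has rescaled side $2^{-i}$. For large $n$ these cubes belong to $\mathscr Q$, and every cube of $\mathscr S$ containing $x$ is among those with $i>-l$. Their graph distance from $Q$ is bounded, so $v_{Q_i}=v_Q+O(1/M)$. The functions $(\Delta_{Q_i}f)^\sharp$ are bounded. Hence, uniformly in $x$,

$$H^\sharp(x)\le\Big|\sum_{-l<i\le l}v_{Q_i}(\Delta_{Q_i}f)^\sharp(x)\Big|\le\big|\big((A_{Q_l}-A_{Q_{-l}})(f-p_n)\big)^\sharp(x)\big|+o(1).$$

By (2.1), the fit on $Q_l$ differs from $g_n(x)$ by at most $C$ times the oscillation of $g_n$ on $3Q_l$. By (2.1) and (4.9), the fit on $Q_{-l}$ is at most $C2^{-ld/2}$ in modulus for large $n$. Let $n\to\infty$ and then $l\to\infty$. We find $H^\sharp\le|g|+o(1)$ uniformly on $B_{3r}\cap\Omega_n$. Thus, for every $r$,

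$$\limsup_n\|H^\sharp\|_{q,B_{3r}\cap\Omega_n}\le\|g\|_{q,B_{r_1+1}\cap K}<\infty.\tag{4.11}$$

If $D^mg\in L_2(K)$, then (1.3), (4.8) and (4.10) give $0<\|g\|_{q,K}^2\le\Gamma\|D^mg\|_{2,K}^{2\theta}$. Hence for large $r$

$$\|g\|_{q,B_{r_1+1}\cap K}^2<\Gamma'\|D^mg\|_{2,B_r\cap K}^{2\theta}.$$

If $D^mg\notin L_2(K)$, the same inequality holds for large $r$ because its right side tends to infinity. With (4.10) and (4.11) this proves (4.7), a contradiction. □

**PROOF OF THEOREM 4.1.** Take the family $\mathscr S$ of Lemma 4.2 and the finitely many balls of Lemma 4.3. By Vitali's covering lemma, there are disjoint balls $B^{(i)}$ among them whose triples cover all cubes of $\mathscr S$ meeting $U$. Outside these cubes $H$ vanishes on $U$. Since $\sum_i\mu(B^{(i)}\cap\Omega)\le P$ and $q\theta/2\ge1$, summation of (4.6) gives

$$\|H\|_{q,U}^2\le\Gamma'P^\theta\psi^2.\tag{4.12}$$

Combine this with Lemma 4.2 and let $n\to\infty$, then $\Gamma'\to\Gamma$ and $\tau\to0$. This proves the theorem for $q<\infty$.

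For $q=\infty$, put $a=\psi(P^\theta\Gamma)^{1/2}$. Let $\bar f=\sum(A_Qy)1_{Q\cap\Omega}$, summed over the cubes of one dyadic side $\bar s\asymp2^{-M}h$. Let $\tilde f(x)$ be the point of the interval $[\hat f(x)-a/2,\hat f(x)+a/2]$ nearest to $\bar f(x)$.

Let $D$ be the union of the cubes $Q\in\mathscr A$ with $s_Q<2^Mh$. This set is not random. By (4.5) it meets at most $\log n$ cubes of side $\bar s$ for large $n$. Therefore (2.1) and (2.2) give

$$E_f\|\bar f-f\|_{\infty,D\cap\Omega}^2\le C\bar s^{\,2m-d}+C(n\bar s^{\,d})^{-1}\log\log n=o(\psi^2).$$

Off $D$, all cubes of $\mathscr S$ have side at least $2^Mh$, and their $b_Q$ are bounded. So there $H\le C\delta(2^Mh)^{-d/2}=o(\psi)$. Now

$$|\tilde f-f|\le a/2+H+Z'\quad\text{off }D,\qquad|\tilde f-f|\le|\bar f-f|+(H-a/2)_++Z'\quad\text{on }D.$$

By (4.12) and Lemma 4.2, the maximal risk of $\tilde f$ is at most $a^2(1+o(1))/4$. □

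**PROOF OF THEOREMS 2 AND 1(iii).** For a domain with corners, Theorem 4.1 with $U=\Omega$ matches Lemma 3.1 in cases (a) and (b). The boundary contains points whose tangent cone is a half-space, so by Lemma 3.2 the interior points can be omitted from the supremum.

For $R_n^0$ on an arbitrary domain, extend the model to an open cube containing $\bar\Omega$ and apply Theorem 4.1 there with $U=\Omega$. This matches Lemma 3.1 in case (a), and Theorem 2 follows.

Finally, on a Lipschitz domain, compare this value of $R_n^0$ with the bound of Lemma 3.1 in case (c). Lemma 3.2 gives Theorem 1(iii). □

**REMARKS.**

(1) On a cube the edges determine the constant. The cone at a face of dimension $k$ is $K_k=\mathbb R^k\times(0,\infty)^{d-k}$. The argument for (3.3) gives $G(K_{k-1})\ge2^{1-\theta}G(K_k)$, so the supremum in Theorem 2 is attained at $k=1$. For $q\ge q^*$, attaining a given risk over $\Theta$ therefore takes asymptotically at least $2^{d-1}/d$ times as many observations as over $\Theta_0$.

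(2) For the thin plate class $d=m=2$ with $q=\infty$, the constants are elementary. Here $\theta=1/2$ and $G=2J$. The Fourier transform gives $J(\mathbb R^2)=(2\pi)^{-2}\int(1+|\lambda|^4)^{-1}d\lambda=1/8$. On a half-plane it suffices to evaluate $g$ at a boundary point, since $g$ may be restricted to a smaller half-plane. Transform in the tangential variable, and put $w=(1+\lambda^4)^{1/2}$ and $b=(2w+2\lambda^2)^{1/2}$. Completing the square $(g''+bg'+wg)^2$ shows that

$$\min_{g(0)=1}\int_0^\infty(g''^2+2\lambda^2g'^2+w^2g^2)=w(w+2\lambda^2)/b.$$

The substitutions $\lambda^2=\sinh t$ and $x=e^{-t}$ then give

$$J(\mathbb R_+^2)=\frac1\pi\int_0^\infty\frac{b\,d\lambda}{w(w+2\lambda^2)}=\frac2\pi\int_0^1\frac{dx}{(3-x^2)\sqrt{1-x^2}}=\frac1{\sqrt6}.$$

These two numbers are known in plate theory as the deflections under an interior and an edge load (Westergaard, 1926). On every planar domain with corners we obtain

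$$R_n\sim\Big(\frac{P\log n}{48\,n}\Big)^{1/2},\qquad R_n^0\sim\Big(\frac{P\log n}{256\,n}\Big)^{1/2}.$$

(3) The estimator (4.2) involves neither $P$ nor $q$. On a domain with corners it is asymptotically minimax for all $P>0$ and all $q^*\le q<\infty$ at once.

(4) For $2<q<q^*$, Theorem 1(i) compares the two risks but does not evaluate them. For $q\ge q^*$ on a Lipschitz domain which is not a domain with corners, we have proved only the lower bound given by the half-space.
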